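# Learning Leaves the Overlap Space in Sigmoidal Low-Rank RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear low-rank recurrent neural network (RNN), finitely many overlaps between weight vectors determine both what the network computes and how it learns. Ger and Barak extended this description to nonlinear networks by assuming that the weights remain Gaussian. Here we ask which variables a nonlinear network actually needs. We study networks of any rank with one input, one output and an odd sigmoid such as erf or tanh, trained by gradient flow in the limit of many neurons. First, we prove that no finite curriculum turns a nondegenerate centered Gaussian network into a different one. Second, we show that an exact description needs essentially the whole weight distribution. Two networks with symmetric sub-Gaussian weight densities behave identically under all curricula if and only if, after deletion of dormant modes, their distributions agree up to an orthogonal change of recurrent modes. Finally, we construct approximate descriptions of any order. For Gaussian initial weights, signals of small amplitude $\varepsilon$ and bounded training time, the cumulants up to order $2k$ predict learning with error $O(\varepsilon^{4k})$. The overlap equations attain this bound for $k=1$.

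## 1 Introduction

A theory of learning in a large circuit has to summarize the synapses. The summary must determine the circuit's present behavior. It must also determine how that behavior will change with experience, which can require much more information.

Low-rank RNNs make this distinction concrete. When their weights are Gaussian, their activity depends on a few overlaps [2]. Ger and Barak [1] showed that learning in a linear network also closes on overlaps, once *loss-invisible* overlaps are added to the *loss-visible* ones that set the output. They derived similar equations for a nonlinear rank-1 network, with seven visible and three invisible overlaps, assuming Gaussian weights throughout training. They noted that this assumption is not strictly preserved, but found it accurate in simulations with small learning rates.

This leaves open what the invisible structure of a nonlinear network is. Can any task respect the Gaussian assumption? If not, which variables must be added to the overlaps? We answer both questions for single-input, single-output sigmoidal networks of any rank, under gradient flow as $N\to\infty$.

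The **contributions** are:

- **Technical:** No finite curriculum joins two distinct nondegenerate centered Gaussian networks. From such a network, the overlap equations underestimate the initial learning speed on every task with a nonzero gradient (Section 3).
- **Conceptual:** We classify the networks with symmetric sub-Gaussian weight densities that learn identically. Only dormant modes and an orthogonal change of modes escape detection. No finite set of continuous order parameters suffices, even among networks with the same function and overlaps (Section 4).
- **Implications:** For Gaussian initial weights, small signals and bounded training time, the overlap equations are accurate to fourth order in the amplitude. At rank 1, adding 35 variables gives eighth order (Section 5).

## 2 Preliminaries

Time within a trial is $t\in[0,T]$. Learning time is $\tau$, and a dot denotes $d/d\tau$.

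**RNN model.** We consider $N$ neurons with connectivity of rank $r$:

$$
\partial_t\mathbf h=-\mathbf h+\tfrac1N\mathbf U\mathbf V^\top\phi(\mathbf h)+\mathbf m\,x(t),\qquad \hat y=\tfrac1N\mathbf z^\top\phi(\mathbf h),\qquad \mathbf h(0)=0 .
$$

Throughout, $\phi$ is a *sigmoid* in the following sense. It is smooth and odd, each derivative is bounded, it has a finite limit at infinity, $\phi'$ tends to zero there, and $\phi^{(2j+1)}(0)\ne0$ for all $j\ge0$. Both tanh and the error function used in [1] qualify.

Each neuron has incoming weights $w=(m,u)\in\mathbb R^{1+r}$ and outgoing weights $a=(z,v)\in\mathbb R^{1+r}$. Let $\mu$ be the distribution of $\theta=(w,a)$ across neurons, with expectation $\mathbb E$. The overlaps are the entries of $Q=\mathbb E[\theta\theta^\top]$, ten numbers when $r=1$. The state of a neuron is $w\cdot\kappa$, where $\kappa=(\kappa_m,\kappa_u)$ starts at zero and satisfies

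$$
\partial_t\kappa_m=-\kappa_m+x,\quad \partial_t\kappa_u=-\kappa_u+f_v(\kappa),\quad \hat y=f_z(\kappa),\qquad f(\kappa)=\mathbb E[a\,\phi(w\cdot\kappa)]. \tag{1}
$$

**Learning setup.** A *task* is a finite set of trials with bounded measurable inputs $x$ and targets $y^\star$. Its loss is $\mathcal L=\int(\hat y-y^\star)^2dt$, where integrals over $t$ include the sum over trials. A *curriculum* is a finite, possibly empty, sequence of tasks, each trained for a finite time.

With learning time measured in units of $N$, gradient flow moves each neuron by

$$
\dot\theta=-\nabla\Psi(\theta),\qquad \Psi=a\cdot F(w),\qquad F(w)=\int\Lambda(t)\,\phi(w\cdot\kappa(t))\,dt . \tag{2}
$$

The potential $\Psi$ is the first variation of $\mathcal L$ with respect to $\mu$. The backpropagated error $\Lambda=(\Lambda_z,\Lambda_v)$ is given by

$$
\Lambda_z=2(\hat y-y^\star),\qquad -\partial_t\Lambda_v=-\Lambda_v+(\partial f/\partial\kappa_u)^\top\Lambda,\qquad \Lambda_v(T)=0 . \tag{3}
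$$

We call $\mu$ *regular* if it has a density, is symmetric under $\theta\mapsto-\theta$, and satisfies $\mathbb E e^{c|\theta|^2}<\infty$ for some $c>0$. Symmetry is a normalization, since reversing the sign of a neuron changes neither function nor learning. Equations (1)–(3) have a unique solution from any regular law. They preserve regularity and give the limit $N\to\infty$ of networks with independently sampled neurons (App. A). From now on, a network means a regular law.

**Overlap equations.** Let $\mathcal L_G(Q)$ be the loss of the Gaussian network $\mathcal N(0,Q)$. Define a symmetric matrix $M$ by $d\mathcal L_G=\frac12\operatorname{tr}(M\,dQ)$. In this notation, the equations of [1] are

$$
\dot Q=-(MQ+QM). \tag{4}
$$

## 3 Gaussian low-rank RNN

Equation (4) describes a path through Gaussian networks. We first compare it with the path that learning takes.

### 3.1 Learning never joins two Gaussian networks

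One might hope that a suitable task keeps the weights Gaussian, or that they become Gaussian again at the end of training. Neither can happen if the overlaps have changed.

**Theorem 1.** *Let $Q,\tilde Q$ be positive definite. Train $\mathcal N(0,Q)$ and $\mathcal N(0,\tilde Q)$ on any two curricula. If the resulting laws are equal, then $Q=\tilde Q$. In particular, a network trained from $\mathcal N(0,Q)$ is non-Gaussian whenever its overlaps differ from $Q$.*

*The same holds if a final task is trained for infinite time, provided the overlaps stay bounded and $\int^\infty\sqrt{\mathcal L}\,d\tau<\infty$.*

The reason is saturation (App. B.1). A neuron with large incoming weights has $\phi'\approx0$, so these weights barely move. The change in any neuron's outgoing weights is bounded by a constant, because $\phi$ is bounded. The tails of the trained distribution therefore retain all the initial overlaps.

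### 3.2 The overlap equations underestimate the initial learning speed

The discrepancy also appears in the loss.

**Proposition 2.** *At a nondegenerate Gaussian network, $M\theta$ is the orthogonal projection of $\nabla\Psi$ onto linear vector fields in $L^2(\mu)$. If (2) and (4) start from this network, then*

$$
\dot{\mathcal L}(0)=\dot{\mathcal L}_G(0)-\mathbb E|\nabla\Psi-M\theta|^2. \tag{5}
$$

*The subtracted term is strictly positive for every task with $\nabla\Psi\not\equiv0$.*

This gap is present at infinite width and vanishing step size, and it can account for all the learning. For example, take $Q=I$ and one trial with $T=1$ and $x(t)=1+t$. Then $f=0$, $\kappa=(t,0)$ and

$$
\Psi=-2z\int_0^1y^\star(t)\,\phi(tm)\,dt. \tag{6}
$$

Choose $y^\star\neq0$ orthogonal to the function $t\mapsto\mathbb E[m\phi(tm)]$. Then $M=0$, so (4) predicts that nothing ever changes. However, $\Psi\ne0$, since otherwise all odd moments of $y^\star$ on $[0,1]$ would vanish. The actual loss strictly decreases.

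## 4 General low-rank RNN

We next determine what an exact description must contain. Call two networks *learning-equivalent* if, after every common curriculum, they give the same output for every input. An exact description may identify two networks only if they are learning-equivalent.

### 4.1 Learning reveals the whole distribution

Two operations preserve learning. The first is $(u,v)\mapsto(Ru,Rv)$ for an orthogonal matrix $R$. The second removes modes that carry neither activity nor error. Call a subspace $S\subseteq\mathbb R^r$ *dormant* if

$$
\mathbb E\big[(u_S,v_S)\ \big|\ m,\,z,\,u_{S^\perp},\,v_{S^\perp}\big]=0,
$$

where subscripts denote orthogonal projections. *Deleting* $S$ means passing to the law of $(m,u_{S^\perp},z,v_{S^\perp})$. In a Gaussian network, $S$ is dormant exactly when its weights have zero overlap with all the remaining weights.

**Theorem 3.** *Two regular networks with the same sigmoid, possibly of different ranks, are learning-equivalent if and only if, after deleting a dormant subspace (possibly zero) from each, their laws differ by a map $(u,v)\mapsto(Ru,Rv)$ with $R$ a linear isometry.*

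At rank 1, a network with $\sigma_{zu}=\mathbb E[zu]\ne0$ has no dormant mode. Its outputs during learning then determine the entire joint law of $(m,u,z,v)$, up to the single sign $(u,v)\mapsto(-u,-v)$. No recording of hidden activity is needed. In a linear network, by contrast, learning depends on second moments alone [1].

The proof has three steps (App. C). Short trials with two input pulses measure a bilinear form of rank at most $r$. Training to a state where this rank is maximal aligns the modes of the two networks. Further training then exposes the moments one degree at a time.

### 4.2 No finite set of invisible variables suffices

The missing information persists even when the full input–output function is known. By an *order parameter* we mean a real function of $\mu$ that is continuous along finite-dimensional affine families of regular densities. Moments of any order are examples.

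**Corollary 4.** *Fix a positive definite $Q$, an integer $n\ge1$ and finitely many order parameters. There are two regular networks that are not learning-equivalent, although:*

1. *both have overlaps $Q$ and the same latent dynamics and outputs as $\mathcal N(0,Q)$;*
2. *they agree on all the given order parameters;*
3. *on every task, their losses have the same first $n$ derivatives at $\tau=0$.*

## 5 Weakly nonlinear RNN

These results are compatible with good approximate agreement, as observed in [1]. To quantify it, multiply inputs and targets by $\varepsilon$, and measure outputs in units of $\varepsilon$ and the loss in units of $\varepsilon^2$. This is equivalent to using the activation $\phi_\varepsilon(s)=\phi(\varepsilon s)/\varepsilon$.

Let $K_n$ be the $n$th cumulant tensor of $\theta$. Then $K_2=Q$, odd cumulants vanish, and

$$
\dot K_n=-n\,\operatorname{Sym}\operatorname{cum}(\theta,\dots,\theta,\nabla\Psi), \tag{7}
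$$

where Sym averages over permutations of the indices. We define the *order-$k$ equations* from (1)–(3) and (7). Replace $\phi_\varepsilon$ by its Taylor polynomial of degree $4k-1$, express all averages through cumulants, and set $K_n=0$ for $n>2k$. This gives a closed ODE for $K_2,\dots,K_{2k}$.

**Theorem 5.** *Fix a nondegenerate centered Gaussian initialization, a curriculum and $k\ge1$. For sufficiently small $\varepsilon$, the order-$k$ equations have a solution throughout the curriculum. They predict the overlaps, the rescaled outputs on the training trials and the rescaled loss with uniform error $O(\varepsilon^{4k})$. The overlap equations (4) do so with error $O(\varepsilon^4)$.*

A fourth cumulant is generated at order $\varepsilon^2$, and it acts on the overlaps through another factor $\varepsilon^2$. Equation (4) therefore captures the first nonlinear correction exactly (App. D). It can miss the next one: for $y^\star=1$ in (6), the gap in (5) is $\phi'''(0)^2\varepsilon^4/6+O(\varepsilon^6)$. At rank 1, the order-2 equations have $10+35$ variables and error $O(\varepsilon^8)$.

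## 6 Related work

**Low-rank RNNs.** Overlap descriptions of activity were developed for Gaussian weights [2] and extended to mixtures of populations [3]. Trained networks can develop population structure in simulations [4]. Schutzeichel et al. [5] derive non-Gaussian connectivity in a Bayesian theory of low-rank networks. Their theory concerns an equilibrium posterior, whereas ours concerns deterministic training. The distinction between visible and invisible overlaps, and the use of learning as a probe of connectivity, are due to Ger and Barak [1].

**Mean-field learning dynamics.** Equation (2) is a recurrent version of the mean-field dynamics of [6, 7]. The projection in Proposition 2 is known from Gaussian variational inference [8]. Here, boundedness of the activation makes its residual nonzero. Cumulant truncation is a classical method, and similar power counting is used for chemical kinetics [9].

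**Closure and identifiability.** Marcotte et al. [10] and Tao [11] study when gradient flow closes on a given finite-dimensional representation, for a fixed initialization. Wang [12] formalizes the equivalence of learners by their responses to future training, and Yang [13] studies what learning curves identify in quadratic networks. Theorem 3 computes the equivalence classes for a nonlinear model with an infinite-dimensional state. Its proof uses the control-theoretic method of differentiating outputs along the available vector fields [14].

For finite networks, function generically determines the weights up to permutations and signs [15]. That conclusion fails as $N\to\infty$, where function depends on $\mu$ only through $f$. Theorem 3 shows that learning recovers the lost information, apart from dormant modes.

## 7 Discussion

For the sigmoidal networks studied here, the overlaps are the first level of an infinite hierarchy. They describe weakly nonlinear learning accurately. An exact theory, however, must retain the distribution of all weights outside dormant modes.

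**Biological implications.** In this model, circuits with the same function and pairwise weight statistics can be distinguished by behavior alone. Population structure that has no effect on the present computation can still change some learning curve. The model also predicts a lasting trace of the initial state. After finite training from Gaussian weights, the quantile plot of an outgoing weight stays within a bounded distance of its initial straight line, even if the variance has changed.

**Limitations.** We assume an odd sigmoid, no biases, one input and one output. We take $N\to\infty$ at fixed learning time, so finite-size fluctuations may activate dormant modes on longer time scales. This matters for the standard initialization $Q=I$, where all recurrent modes are dormant. Theorem 1 concerns exact Gaussianity and does not exclude approximate Gaussianity. Theorem 3 gives no bound on the number or precision of the measurements required. The constants in Theorem 5 depend on the curriculum and on $k$.

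## Appendix

The proofs are divided into four sections:

- **Section A:** existence and uniqueness of the learning dynamics, and the large-$N$ limit.
- **Section B:** Gaussian networks (Theorem 1 and Proposition 2).
- **Section C:** learning equivalence (Theorem 3 and Corollary 4).
- **Section D:** the weakly nonlinear expansion (Theorem 5).

We write $C$ for constants that may change from line to line. We repeatedly use the fact that a finite signed measure with an exponential moment is determined by its moments.

## A The large-$N$ learning dynamics

Call $s=(\kappa,\Lambda)$ the *signals*, with the supremum norm over trials and trial time. First prescribe bounded signals on a finite learning interval. The vector field in (2) is smooth, odd and bounded by $C|\theta|$. Its derivatives of each order are bounded by $C(1+|a|)$. Its flow $\Phi^s_\tau$ is therefore an odd diffeomorphism with $|\Phi_\tau^s(\theta)|\le C|\theta|$, so it preserves regularity. Grönwall's inequality bounds each derivative of $\Phi^s_\tau$ by $e^{C(1+|\theta|)}$, and gives

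$$
|\Phi^s_\tau(\theta)-\Phi^{\tilde s}_\tau(\theta)|\le e^{C(1+|\theta|)}\int_0^\tau\|s-\tilde s\|\,d\tau'. \tag{A.1}
$$

The prefactor, multiplied by any polynomial, is integrable under a regular law. Hence the functions $f$ of the two transported laws differ by at most $C\int_0^\tau\|s-\tilde s\|$ in $C^1$ on bounded sets. Their second derivatives are bounded. By (1) and (3), the signals they generate satisfy the same difference estimate.

The map from prescribed to generated signals is thus a contraction on short intervals. This gives local existence and uniqueness in both time directions. The identity $\dot{\mathcal L}=-\mathbb E|\dot\theta|^2$ bounds the second moments on finite forward intervals. These bound the signals, since $f(0)=0$ and $|Df|\le\|\phi'\|_\infty\mathbb E[|a||w|]$. Solutions therefore exist for all positive times.

A finite network solves the same equations with its empirical law. For independently sampled neurons, the empirical averages of the prefactor in (A.1) are almost surely bounded in $N$. By the law of large numbers and equicontinuity on compact sets of $(\kappa,\tau)$, the limiting signals solve the empirical equations up to a uniform $o(1)$ error. Grönwall's inequality gives almost sure convergence of signals, outputs, losses and moments, uniformly over a curriculum.

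## B Gaussian networks

### B.1 Proof of Theorem 1

Consider all diffeomorphisms obtained by integrating

$$
\dot a=-\int\Lambda\,\phi(w\cdot\kappa)\,dt,\qquad \dot w=-\int(a\cdot\Lambda)\,\phi'(w\cdot\kappa)\,\kappa\,dt, \tag{B.1}
$$

with prescribed signals such that $\kappa$ is bounded and $\Lambda$ is integrable in $(t,\tau)$. Every curriculum gives such a map. So does the infinite-time case of the theorem, because bounded overlaps imply bounded $\kappa$ and $\int|\Lambda|\,dt\le C\sqrt{\mathcal L}$.

Reparametrizing, reversing and concatenating signals shows that this class is closed under inversion and composition. It therefore suffices to consider one such map $\Phi$ that sends $\mathcal N(0,Q)$ to $\mathcal N(0,\tilde Q)$.

**Outgoing weights.** By (B.1), $a$ moves by at most $\|\phi\|_\infty\iint|\Lambda|$, for every neuron. Two centered Gaussian variables whose difference is bounded have equal variance, as one sees by comparing their tails. Applying this to each linear function of $a$ gives $\tilde Q_{aa}=Q_{aa}$.

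**Incoming weights.** Start at $\theta=(\ell\omega,a)$, with $\omega,a$ fixed and $\ell\to\infty$. Along the trajectory, $a$ is bounded uniformly in $\ell$. So are the displacement of $w$ and $\log\det D\Phi$, which is the time integral of the divergence of (B.1).

By Fubini's theorem, almost every $\omega$ satisfies $\omega\cdot\kappa\ne0$ at almost every $(t,\tau)$ where $\kappa\ne0$. For such $\omega$, dominated convergence gives

$$
\Phi(\ell\omega,a)=(\ell\omega,\ a+b(\omega))+o(1),\qquad b(\omega)=-\phi(\infty)\iint\Lambda\,\operatorname{sign}(\omega\cdot\kappa).
$$

Note that $b$ does not depend on $a$.

Write $G=(Q^{-1})_{ww}$ and $H=(Q^{-1})_{wa}$, and similarly for $\tilde Q$. The change-of-variables formula and the bound on the Jacobian show that $\Phi(\theta)^\top\tilde Q^{-1}\Phi(\theta)-\theta^\top Q^{-1}\theta$ stays bounded. This expression equals

$$
\ell^2\,\omega^\top(\tilde G-G)\omega+2\ell\,\omega^\top\big[(\tilde H-H)a+\tilde Hb(\omega)\big]+o(\ell).
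$$

Both coefficients must vanish, for every $a$ and almost every $\omega$. The first gives $\tilde G=G$. Varying $a$ in the second gives $\tilde H=H$. Finally, $(Q^{-1})_{aa}=Q_{aa}^{-1}+H^\top G^{-1}H$, so all blocks of the two inverses agree. ∎

### B.2 Proof of Proposition 2

For any matrix $A$, the deformation $\theta\mapsto(I+\eta A)\theta$ keeps the network Gaussian. Computing the derivative of the loss at $\eta=0$ in two ways gives

$$
\mathbb E[\nabla\Psi\cdot A\theta]=\tfrac12\operatorname{tr}\big(M(AQ+QA^\top)\big)=\mathbb E[M\theta\cdot A\theta]. \tag{B.2}
$$

This is the projection property. The two loss slopes are $-\mathbb E|\nabla\Psi|^2$ and $-\operatorname{tr}(MQM)=-\mathbb E|M\theta|^2$, so Pythagoras' theorem gives (5). If the residual vanishes, then $F=\nabla_a\Psi$ is linear. Since $F$ is bounded, it is zero, and so is $\Psi$. ∎

## C Learning equivalence

### C.1 Dormant modes

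Let $S$ be dormant. Whenever the $S$-component of $\kappa_u$ vanishes, so does that of $f_v$. Hence this component stays zero in every trial. At such states, the derivatives of $f_z$ and $(f_v)_{S^\perp}$ in directions of $S$ also vanish. The $S$-component of $\Lambda_v$ then solves a homogeneous equation in (3), so it is zero.

Thus $\Psi$ is the potential of the network with $S$ deleted. Moving the retained weights by the reduced flow and freezing $(u_S,v_S)$ preserves dormancy and solves (2). By uniqueness, this is the learning trajectory, locally in both time directions. Equations (1)–(3) are also invariant under orthogonal changes of modes. This proves the "if" part of Theorem 3.

For the converse, it suffices to establish the conclusion after some common curriculum. Indeed, fix the two subspaces and the isometry. The set of times at which the conclusion holds is open by the preceding paragraph. It is closed because the conclusion is equivalent to a family of identities between moments. It therefore includes the initial time.

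### C.2 A separation lemma

**Lemma.** *Let each of $\mathcal H,\mathcal Q$ be a subspace of finite codimension in the even polynomials or in the odd polynomials. Let $p_0,p_1$ be functions with the parity of the products $hq$, such that $\int e^{|m|}|p_i|\,dm<\infty$. If*

$$
b(h,q):=\int(hq\,p_0+h'q'\,p_1)\,dm=0\qquad\text{for all }h\in\mathcal H,\ q\in\mathcal Q,
$$

*then $p_0=p_1=0$ almost everywhere.*

*Proof.* The product rule gives

$$
b(m^4h,q)-2b(m^2h,m^2q)+b(h,m^4q)=-8\int m^2hq\,p_1\,dm .
$$

The left side vanishes for $h,q$ in smaller subspaces that still have finite codimension. Imposing finitely many further linear conditions on $h$, we find $h\ne0$ for which the right side vanishes for every $q$ of the given parity. It vanishes for the other parity by symmetry. All moments of $m^2hp_1$ are therefore zero, so $p_1=0$. The same argument applied to $\int hq\,p_0\,dm$ gives $p_0=0$. ∎

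Below, each $p_i$ is a difference between the two networks of functions $\mathbb E[P\mid m]$ times the density of $m$, where $P$ is a homogeneous polynomial in $(z,u,v)$. Regularity gives the required integrability. Symmetry gives the parity $(-1)^{\deg P}$.

### C.3 Probing with two pulses

Fix two learning-equivalent networks, marking the second with tildes. Let $\mathcal P$ be the set of pairs reached from them by common curricula. The two members of each pair have identical outputs.

At any pair in $\mathcal P$, the target $y^\star=\hat y-e/2$ gives both networks the same error $\Lambda_z=e$, for any bounded $e$. Since trials can be pooled, the resulting pairs $(\Psi,\tilde\Psi)$ form a vector space. Close this space under limits in which the gradients converge pointwise with a common polynomial bound. We call its elements *probes*.

The derivative of a moment $\mathbb E[P]$ along a probe is $\mathbb E[\nabla\Psi\cdot\nabla P]$, and similarly in the second network. The chain rule and dominated convergence give the following principle.

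> **(★)** Suppose a smooth function of finitely many moments of the two networks stays zero during sufficiently short training on each task. Then its derivative along every probe is zero.

Concentrating $e$ at time $t$ shows that the first variation of $\hat y(t)$ is a probe. It equals

$$
z\,\phi(w\cdot\kappa(t))+\int_0^t(\lambda(t')\cdot v)\,\phi(w\cdot\kappa(t'))\,dt', \tag{C.1}
$$

where $\lambda$ solves the equation for $\Lambda_v$ with $\Lambda_z=0$ and terminal value $\lambda(t)=\nabla_{\kappa_u}f_z(\kappa(t))$.

The input can make $\kappa_m$ follow any Lipschitz path from zero. Take uniformly bounded paths that converge to a constant $s_1$ on $(0,t)$ and equal $s_2$ at $t$. Then $\kappa_u$ and $\lambda$ converge uniformly. The output tends to

$$
Y(t,s_1,s_2)=f_z\big(s_2,\kappa_u(t;s_1)\big),
$$

where $\kappa_u(t;s_1)$ solves (1) with $\kappa_m$ held at $s_1$. The expression (C.1) tends to the first variation of $Y$. This variation is smooth in $(t,s_1,s_2,\theta)$, with derivatives polynomially bounded in $\theta$.

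Hence every derivative of $Y$ in $(t,s_1,s_2)$ agrees between the two networks, and its first variation is a probe. At $t=0$,

$$
Y=\mathbb E[z\,\phi(s_2m)],\qquad \partial_tY=\mathbb E[zu\,\phi'(s_2m)]\cdot\mathbb E[v\,\phi(s_1m)] .
$$

Differentiate in $s_1,s_2$ at zero, and recall that no odd Taylor coefficient of $\phi$ vanishes. From now on, $g$ denotes an even polynomial and $h$ an odd one. Put

$$
\alpha(g)=\mathbb E[zu\,g(m)],\qquad \beta(h)=\mathbb E[v\,h(m)],\qquad B(g,h)=\alpha(g)\cdot\beta(h).
$$

We conclude that $\mathbb E[zh(m)]$ and $B(g,h)$ agree between the networks throughout $\mathcal P$. Their first variations are the probes

$$
z\,h(m),\qquad \Psi_{g,h}=z\,g(m)\,u\cdot\beta(h)+h(m)\,v\cdot\alpha(g), \tag{C.2}
$$

with $\tilde\alpha,\tilde\beta$ used in the second network.

### C.4 Aligning the recurrent modes

The bilinear form $B$ has rank at most $r$. Let $\rho$ be its largest rank on $\mathcal P$, and let $\mathcal U\subseteq\mathcal P$ be the set where this rank is attained. Short training keeps a pair in $\mathcal U$, because a nonzero minor stays nonzero. Thus (★) applies to identities that hold on $\mathcal U$. We work on $\mathcal U$ from here on.

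**Kernels.** Let $\mathcal G_0$ and $\mathcal H_0$ be the left and right kernels of $B$. Both have codimension $\rho$. Take nonzero $g\in\mathcal G_0$ and $h\in\mathcal H_0$, and border a nonzero minor of size $\rho$ with this row and column. If $\rho=0$, use the empty minor.

The enlarged minor vanishes throughout $\mathcal P$. Its derivative is the smaller minor times the derivative of $B(g,h)$, so the latter is zero along every probe. Along $\Psi_{g,h}$, that derivative is $\mathbb E|\nabla\Psi_{g,h}|^2$. The $u$- and $v$-components of this gradient are $zg(m)\beta(h)$ and $h(m)\alpha(g)$. Since the law has a density, $\beta(h)=\alpha(g)=0$. The same reasoning applies to the second network, so

$$
\ker\alpha=\ker\tilde\alpha=\mathcal G_0,\qquad \ker\beta=\ker\tilde\beta=\mathcal H_0 . \tag{C.3}
$$

We can now isolate three families of probes in (C.2):

- **(a)** $z\,h(m)$, for any $h$;
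- **(b)** $h(m)\,v\cdot\alpha(g)$, for $h\in\mathcal H_0$ and any $g$;
- **(c)** $z\,g(m)\,u\cdot\beta(h)$, for $g\in\mathcal G_0$ and any $h$.

Write $\Delta[\cdot]$ for the expectation in the first network minus that in the second, with tildes understood there. For odd $q$, differentiating $\Delta[zq(m)]=0$ along (a) gives $\Delta[hq+z^2h'q']=0$. By the lemma, $m$ has the same density in both networks.

**The isometry.** Define

$$
\Gamma=\{(\beta(h),\tilde\beta(h)):h\text{ odd}\},\qquad \Gamma^\circ=\{(n,\tilde n):n\cdot e=\tilde n\cdot\tilde e\text{ for all }(e,\tilde e)\in\Gamma\}.
$$

By (C.3), $\Gamma$ has dimension $\rho$. Near any pair in $\mathcal U$, it is spanned by the values at $\rho$ fixed polynomials. The orthogonal projectors onto $\Gamma$ and $\Gamma^\circ$ are therefore locally smooth functions of finitely many moments.

Extend any $(n,\tilde n)\in\Gamma^\circ$ to nearby pairs by projection. For odd $q$, differentiate $n\cdot\beta(q)=\tilde n\cdot\tilde\beta(q)$ along a probe. Writing $\delta$ for this derivative, we obtain

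$$
\delta n\cdot\beta(q)-\delta\tilde n\cdot\tilde\beta(q)+D(q)=0, \tag{C.4}
$$

where, for the three families,

$$
\begin{aligned}
D_{\rm a}(q)&=\Delta[(n\cdot v)\,z\,h'q'],\\
D_{\rm b}(q)&=\Delta[(n\cdot\alpha(g))\,hq+(n\cdot v)(v\cdot\alpha(g))\,h'q'],\\
D_{\rm c}(q)&=\Delta[(n\cdot v)(u\cdot\beta(h))\,z\,g'q'].
\end{aligned}
$$

By (C.4), each expression vanishes for $q\in\mathcal H_0$. Apply the lemma to the pair $(h,q)$ in (a) and (b), and to $(g,q)$ in (c). Each term then vanishes for all $q$. This has two consequences.

First, (C.4) gives $(\delta n,\delta\tilde n)\in\Gamma^\circ$. For the projector $\Pi$ onto $\Gamma^\circ$, this says $(I-\Pi)\,\delta\Pi\,\Pi=0$, which implies $\delta\Pi=0$. Up to a fixed sign change, $\Gamma$ is the orthogonal complement of $\Gamma^\circ$, so its projector is stationary too. *Vectors in $\Gamma$ and $\Gamma^\circ$ may therefore be treated as constants when differentiating along (a), (b) or (c).*

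Second, the first term of $D_{\rm b}$ gives $n\cdot\alpha(g)=\tilde n\cdot\tilde\alpha(g)$, because the densities of $m$ agree. Thus $(\alpha(g),\tilde\alpha(g))\in\Gamma$. By (C.3), these pairs fill $\Gamma$. The identity $\alpha(g)\cdot\beta(h)=\tilde\alpha(g)\cdot\tilde\beta(h)$ now shows that $\Gamma$ is the graph of an isometry

$$
R:\operatorname{im}\beta\to\operatorname{im}\tilde\beta .
$$

In particular, $\Gamma\subseteq\Gamma^\circ$.

### C.5 Matching all moments

For $\nu=(n,\tilde n)\in\Gamma^\circ$, let $u_\nu$ mean $n\cdot u$ in the first network and $\tilde n\cdot u$ in the second. Define $v_\nu$ likewise. Probes (b) and (c) become $v_eh(m)$ and $zu_eg(m)$, for arbitrary $e\in\Gamma$.

Call a product $P$ of factors $u_\nu,v_\nu$ *admissible* if all its indices lie in $\Gamma^\circ$ and all but at most one lie in $\Gamma$. Write $\partial^u_e,\partial^v_e$ for derivatives in the direction $e\in\Gamma$ with respect to $u,v$. They send admissible products to combinations of shorter admissible products. By the definition of $\Gamma^\circ$, the coefficients are the same in both networks.

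Call an expression $P$ *matched* if $\Delta[Pq(m)]=0$ for every polynomial $q$, at every pair in $\mathcal U$ and for every allowed choice of indices. By symmetry, only $q$ with the parity of $\deg P$ needs checking. We claim that $z^jP$ is matched for every admissible $P$ and every $j\ge0$.

**Base cases.** We have shown that $1$, $v_\nu$ and $zu_\nu$ are matched. Differentiating $\Delta[zu_\nu q]=0$ along (a) gives

$$
\Delta[u_\nu\,hq+z^2u_\nu\,h'q']=0 .
$$

The lemma shows that $u_\nu$ is matched.

**Multiplication by $z$.** If $z^jP$ is matched, differentiation along (a) gives

$$
\Delta[jz^{j-1}P\,hq+z^{j+1}P\,h'q']=0 .
$$

By the lemma, $z^{j+1}P$ is matched.

**Multiplication by $v_e$.** If $P$ is matched, differentiation along (b) gives

$$
\Delta[(\partial^v_eP)\,hq+v_eP\,h'q']=0 .
$$

By the lemma, $v_eP$ is matched.

**Multiplication by $u_e$.** Suppose all admissible products of degree at most $\deg P$ are matched. Then $zP$ and $z^2\partial_e^uP$ are matched. Differentiating $\Delta[zPq]=0$ along (c) gives

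$$
\Delta\big[(u_eP+z^2\partial^u_eP)\,gq+z^2u_eP\,g'q'\big]=0 .
$$

By the lemma, $u_eP+z^2\partial^u_eP$ is matched, and hence so is $u_eP$.

Induction on the degree proves the claim.

Let $S=(\operatorname{im}\beta)^\perp$ and $\tilde S=(\operatorname{im}\tilde\beta)^\perp$. Products with all indices in $\Gamma$ show that the laws with $S,\tilde S$ deleted have the same moments under $R$. These laws therefore agree.

Next, take one index equal to $(n,0)$ with $n\in S$. The claim says that $n\cdot u$ and $n\cdot v$ are orthogonal to every polynomial in the retained weights. Their conditional means vanish, so $S$ is dormant. The same holds for $\tilde S$. Together with C.1, this proves Theorem 3. ∎

### C.6 Proof of Corollary 4

Suppose there are $k$ order parameters. Under $\mathcal N(0,Q)$, write $a=Jw+\zeta$, where $\zeta$ is independent of $w$ and has a positive Gaussian density $p$. Let $\chi$ be a smooth, even, compactly supported probability density. Replace $p$ by

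$$
p_c=p+\sum_{i=0}^k c_i\,\partial_{\zeta_z}^{\,2(n+1+i)}\chi .
$$

For $c$ on a small sphere in $\mathbb R^{k+1}$, this defines a regular network $\mu_c$. The moments of $\zeta$ up to order $n+1$ are unchanged. So is the expectation of any integrable function that is polynomial of degree at most $n+1$ in $a$, with coefficients depending on $w$. This includes $Q$ and $f$, which proves item 1.

The operator $\nabla\Psi\cdot\nabla$ raises the degree in $a$ by at most one. Differentiate (1)–(3) repeatedly in $\tau$. By induction, the $j$th derivatives of $f$, of the signals and of the loss involve only expectations of degree at most $j+1$ in $a$. This proves item 3.

By the Borsuk–Ulam theorem, a continuous map from the $k$-sphere to $\mathbb R^k$ takes equal values at some antipodal pair. We thus obtain $c\ne0$ for which $\mu_c$ and $\mu_{-c}$ satisfy item 2.

Their laws of $\zeta_z$ differ, since derivatives of distinct orders of a nonzero compactly supported function are linearly independent. Convolution with a Gaussian is injective, so their laws of $z$ differ too. By Theorem 3, they are not learning-equivalent. ∎

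## D The weakly nonlinear expansion

We use the product formula for cumulants [16]. A joint cumulant of products of random variables is a sum over those partitions of all the factors that connect the products. Each partition contributes the product of the cumulants of its blocks.

### D.1 Size of the cumulants

The bounds on second moments and signals in App. A are uniform in $\varepsilon\le1$, because $\|\phi_\varepsilon'\|_\infty=\|\phi'\|_\infty$. The variable $\varepsilon\theta$ obeys (B.1) with these signals and the original $\phi$. Hence

$$
\theta_\tau=\varepsilon^{-1}\Phi_\tau(\varepsilon\theta_0),
$$

where each derivative of $\Phi_\tau$ at $\xi$ is bounded by $e^{C(1+|\xi|)}$, uniformly in $\varepsilon$.

Expand $\Phi_\tau$ to sufficiently high order at zero. The remainder is controlled by this bound and the Gaussian tails of $\theta_0$. For polynomials in the centered Gaussian $\varepsilon\theta_0$, only pairings contribute to the product formula. Connecting $n$ polynomials takes at least $n-1$ pairs, each of order $\varepsilon^2$. It follows that

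$$
K_n=\varepsilon^{n-2}c_n,
$$

with $c_n$ bounded uniformly over the curriculum for each fixed even $n$.

### D.2 Proof of Theorem 5

A Taylor monomial of degree $d$ in $\nabla\Psi$ carries a factor $\varepsilon^{d-1}$. Insert it into (7). A partition $\pi$ of the resulting $n-1+d$ factors is connecting exactly when each block contains one of the $d$ factors of the monomial. Its contribution to $\dot c_n$ has the form

$$
\varepsilon^{2(d-|\pi|)}\prod_{b\in\pi}c_{|b|}, \tag{D.1}
$$

contracted with a coefficient that is bounded and Lipschitz on bounded sets of signals.

We always have $d\ge|\pi|$. A block of size $j$ contains at least $j-n+1$ factors of the monomial, so its presence forces $d-|\pi|\ge j-n$. Therefore $c_j$ enters the equation for $c_n$ with a factor of at most $\varepsilon^{2\max(j-n,0)}$. The expansion of $f$ has the same form with $n=2$.

Let $\hat c_n$ be the correspondingly scaled solution of the order-$k$ equations, and set

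$$
\mathcal E=\sum_{n=2,4,\dots,2k}\varepsilon^{2n-4}\,|c_n-\hat c_n| .
$$

Work up to the first time at which $\sum|c_n-\hat c_n|=1$. Until then, the truncated $f$ is a bounded linear map plus a polynomial with coefficients $O(\varepsilon^2)$. For small $\varepsilon$, its trial dynamics therefore exist and are bounded. There are four contributions to the growth of $\mathcal E$.

1. **Taylor remainder.** It contributes $O(\varepsilon^{4k})$ to $\dot K_n$. After weighting, this is $O(\varepsilon^{4k+n-2})$.
2. **Discarded cumulants.** A term containing $c_j$ with $j\ge2k+2$ has weighted size $O(\varepsilon^{2n-4}\varepsilon^{2(j-n)})=O(\varepsilon^{4k})$.
3. **Retained cumulants.** An error in $c_j$ contributes at most $C\varepsilon^{2n-4+2\max(j-n,0)}|c_j-\hat c_j|\le C\mathcal E$.
4. **Signals.** The same three estimates with $n=2$ bound the error in $f$ by $C(\mathcal E+\varepsilon^{4k})$, in $C^1$ on bounded sets. By (1) and (3), the errors in the signals and outputs obey this bound too.

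Since $\mathcal E(0)=0$, we obtain $\mathcal E(\tau)\le C\int_0^\tau(\mathcal E+\varepsilon^{4k})\,d\tau'$. Grönwall's inequality gives $\mathcal E=O(\varepsilon^{4k})$. In particular, $|c_n-\hat c_n|=O(\varepsilon^4)$ for all $n\le2k$, so the stopping time is not reached when $\varepsilon$ is small. This proves the bounds for overlaps, outputs and loss.

Finally, (B.2) gives $\mathbb E[\nabla\Psi\,\theta^\top]=MQ$ at a Gaussian network. Thus (4) is equation (7) for $n=2$, evaluated at $\mathcal N(0,Q)$. It differs from the order-1 equations only by the $O(\varepsilon^4)$ Taylor remainder, so the same estimate applies. ∎
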